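# On the probability of failure of the aggregate with exponential weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider aggregation of $M$ functions from $n$ observations in bounded regression with random design and quadratic loss. Lecué and Mendelson showed that, at temperatures $T\le c\alpha$, the aggregate with exponential weights (AEW) can have excess risk of order $\sqrt{(\log M)/n}$ with probability $1-O(n^{\alpha-1/2})$. We study how close to one this probability can be, and prove three results. First, the exponent $1/2$ is optimal for dictionaries of polynomial size: at every fixed temperature, however low, and for every distribution, the excess risk is at most $o(n^{-1/2})$ with probability at least $n^{-1/2-o(1)}$. The same obstruction applies at the level $\sqrt{(\log M)/n}$ as long as $\log M=o(\log^2n/\log\log n)$. Second, this range is sharp up to the iterated logarithm: at small constant temperatures, dictionaries with $\log M$ of order $B\log^2 n$ can make AEW fail with probability $1-3n^{-B}$, for any fixed $B\geq 1$. Third, if $M\ge5$ and $T\le c/(M\log(Mn))$, AEW can fail on every sample. The largest excess risk that can then be forced on every sample has order $\sqrt M/n$ for $M\le n$, and $\min\{1,\sqrt{\log(eM/n)/n}\}$ for $M>n$.

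## 1. Introduction and main results

This article concerns the confidence with which exponential weights can be made to fail. We begin with the setting.

Let $Z=(X,Y)$ be a random pair with $Y\in[0,1]$, and let $Z_1,\dots,Z_n$ be independent copies of $Z$. A *dictionary* is a finite set $F$ of measurable functions of $X$ with values in $[0,1]$. The risk and the empirical risk are
$$R(f)=\mathbb E(Y-f(X))^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2 .$$
The *aggregate with exponential weights* at temperature $T>0$ and its excess risk are
$$\tilde f=\sum_{f\in F}\theta_f f,\qquad \theta_f=\frac{e^{-nR_n(f)/T}}{\sum_{f'\in F}e^{-nR_n(f')/T}},\qquad \mathcal E=R(\tilde f)-\min_{f\in F}R(f).$$
Any other bounded range reduces to $[0,1]$ by an affine map, which multiplies $T$ by a constant. The optimal rate of aggregation for $M$ functions is $(\log M)/n$ [17].

The following is known about how AEW compares with this rate.

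- AEW can have excess risk of order $n^{-1/2}$ with constant probability. At low temperatures this also happens in expectation [9, Theorem A]. Related lower bounds with constant probability hold for progressive mixtures [1], for fixed design [7] and for density estimation [3].
- Lecué and Mendelson [9, Theorem B] raised the probability close to one. They constructed a dictionary with $M$ of order $\sqrt{n\log n}$ such that, for $0<\alpha\le1/2$ and $T\le c\alpha$,
$$\mathbb P\Big[\mathcal E\ge c(\alpha)\sqrt{(\log M)/n}\Big]\ge1-C(\alpha)n^{\alpha-1/2}.\tag{1.1}$$
- Høgsgaard, Rebeschini and Wegel [8] proved that $\mathbb E\,\mathcal E\le T\log M/(n+1)$ for $T\ge4$. They also gave an almost sure lower bound of order $\min\{1,T\log(M-1)/n\}$, which exceeds the optimal order only when $T\to\infty$.

The bound in expectation limits the probability of failure at high temperatures (see Section 2). At low temperatures that bound is false, and we know of no result that limits the probability in (1.1).

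**Question 1.1.** Can the exponent $1/2$ in (1.1) be improved? Can the probability be equal to one?

Our main result says that, for a fixed temperature and a dictionary of moderate size, the exponent cannot be improved.

**Theorem A.** *For every $T>0$ and $0<\alpha\le1/4$ there are constants $C$ and $n_0$, depending only on $T$ and $\alpha$, such that the following holds for $n\ge n_0$.*

1. *Let $n\le M\le\exp(\log^2n)$. For every $(X,Y)$ and every dictionary with at most $M$ elements,*
$$\mathbb P\left[\mathcal E\le C\,\frac{\log M\,\log\log n}{\log^2n}\sqrt{\frac{\log M}{n}}\right]\ge n^{-1/2-\alpha}.$$
2. *There are a pair $(X,Y)$ and a dictionary with $n+1$ elements for which*
$$\mathbb P\left[\mathcal E\ge\frac15\sqrt{\frac{\log n}n}\right]\ge1-C\,\frac{(\log n)^{3/2}}{\sqrt n}.$$

The substance is in the first part. The second is a variant of the example in [9], included to show that the exponent is attained at each fixed temperature.

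For $M=n^B$, the level in the first part is $O(\log\log n/\sqrt{n\log n})$. Hence, for all fixed $T>0$ and $B>1$,
$$\inf_{(X,Y),\ |F|\le n^B}\ \mathbb P\big[\mathcal E<n^{-1/2}\big]=n^{-1/2+o(1)}.$$
More generally, the level is $o(\sqrt{(\log M)/n})$ whenever $\log M=o(\log^2n/\log\log n)$. The next theorem shows that a restriction of this kind is necessary.

**Theorem B.** *There are absolute constants $T_0>0$ and $n_0$ with the following property. For $n\ge n_0$ and every integer $1\le k\le n^{1/4}$, there are a pair $(X,Y)$ and a dictionary with $n^k\le|F|\le n^{200k}$ such that, for every $0<T\le T_0$,*
$$\mathbb P\left[\mathcal E\ge\frac1{64}\sqrt{\frac{k\log n}{n}}\right]\ge1-3e^{-k}.$$

The excess risk here has order $\sqrt{(\log|F|)/n}$, as in (1.1). For fixed $B\geq1$, the choice $k=\lceil B\log n\rceil$ gives probability at least $1-3n^{-B}$, with $\log|F|$ of order $B\log^2n$. Thus, at a fixed temperature $T\le T_0$, the exponent $1/2$ ceases to be optimal when $\log M$ is between the orders $\log^2n/\log\log n$ and $\log^2n$.

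Finally, we let the temperature tend to zero. Set
$$d(n,M)=\begin{cases}\sqrt M/n,& M\le n,\\[2pt] \min\big\{1,\sqrt{\log(eM/n)/n}\big\},& M>n.\end{cases}$$

**Theorem C.** *There are absolute constants $c,C>0$ such that the following holds for all $n\ge1$ and $M\ge5$.*

1. *There are a pair $(X,Y)$ and a dictionary with at most $M$ elements such that, if $0<T\le c/(M\log(Mn))$, then $\mathcal E\ge c\,d(n,M)$ on every sample.*
2. *For every $(X,Y)$, every dictionary with at most $M$ elements and every $T>0$, the event $\{\mathcal E\le C\,d(n,M)+T(\log M)/n\}$ has positive probability.*

For the temperatures in the first part, the two bounds have the same order. In that regime, an excess risk of order $n^{-1/2}$ can be forced on every sample exactly when $M$ is at least of order $n$. With $M=n^2$, the event in (1.1) can have probability one.

Section 2 discusses the results and the origin of the tools, and Section 3 collects preliminary facts. Sections 4–6 contain the proofs. The letters $c,C$ denote positive constants, absolute unless stated otherwise, whose values may vary. The Euclidean norm is denoted by $|\cdot|$.

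## 2. Comments

For $T\ge4$, the optimality of the exponent $1/2$ already follows from [8]. Indeed, since $\mathcal E\ge-1$, the bound on $\mathbb E\,\mathcal E$ gives $\mathbb P[\mathcal E<r]\ge r/4$ whenever $2T(\log M)/n\le r\le1$. This also shows that Theorem B needs a low temperature. The point of Theorem A is that the same exponent governs the temperatures at which AEW is suboptimal in expectation.

Here is an informal account of the proof. Averaging distant functions lowers the quadratic risk. So if AEW nearly always fails, its weights nearly always sit on a set of small diameter, and $\tilde f$ varies almost continuously with the sample while staying close to $F$. The Bunt–Motzkin theorem says that a closed subset of Euclidean space with unique nearest points is convex. In the same spirit, $F$ must approximate a convex set on the region that the sample explores. A dictionary can do so at polynomial accuracy only in about $\log M/\log n$ dimensions, and this is too few to make success rarer than $n^{-1/2-o(1)}$. Proposition 4.1 is the rigorous form of this argument. The dictionary in Theorem B is a grid on the $O(k)$-dimensional faces of a polytope, and it exploits exactly this possibility.

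The counterexample in expectation in [9] assumes that $n$ is odd, in order to exclude a tie between two functions. The first part of Theorem C uses the same parity idea in many coordinates at once, which leads to discrepancy theory.

Several tools are borrowed.

- Lindeberg's method with a smoothed maximum is taken from [5, 6].
- Replacing one observation is standard in stability arguments [4]. A leave-one-out argument for AEW underlies [8].
- The path in Proposition 4.1 is given by Moreau's proximal map [13]. The choice of a radius by pigeonholing is the ball-growing argument familiar from graph partitioning [2].
- Inequality (4.1) is a pointwise bound on the diameter of a set of near-maximizers. Bounds in mean square with the same square-root scaling appear in [14].
- Theorem C rests on Spencer's theorem [16], the halving method [11], and the classical Hadamard and random examples of large discrepancy (see [10]).

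We do not remove the factor $\log\log n$ between Theorems A and B, and we do not determine the optimal probability when $T\to0$ more slowly than in Theorem C. Nor does Theorem A assert that AEW attains the rate $(\log M)/n$ on the event it provides.

## 3. Preliminary results

Write $F=\{f_1,\dots,f_N\}$, where $N\le M$ and $f_1$ minimizes the risk. For $z=(x,y)$, put
$$\ell_j(z)=(y-f_j(x))^2,\qquad \Delta_j=R(f_j)-R(f_1),\qquad \zeta_j(z)=\ell_1(z)-\ell_j(z)+\Delta_j .$$
Each $\zeta_j(Z)$ is centered and lies in an interval of length $2$, so its variance is at most $1$. Let
$$\xi=\frac1{\sqrt n}\sum_{i=1}^n\zeta(Z_i),\qquad b_j=\sqrt n\,\Delta_j,\qquad h_I(x)=\max_{j\in I}(x_j-b_j),$$
where $x\in\mathbb R^N$ and $I$ is a nonempty set of indices. We write $h$ when $I=\{1,\dots,N\}$.

The weight $\theta_j$ is proportional to $\exp(\sqrt n(\xi_j-b_j)/T)$. Since the entropy of $\theta$ is at most $\log M$,
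$$0\le h(\xi)\le\sum_j\theta_j(\xi_j-b_j)+\frac{T\log M}{\sqrt n}.\tag{3.1}$$
In particular,
$$\sum_j\theta_j\Delta_j\le\frac{\max_j\xi_j}{\sqrt n}+\frac{T\log M}n.\tag{3.2}$$
Expanding the square gives
$$\mathcal E=\sum_j\theta_j\Delta_j-V,\qquad V=\sum_j\theta_j\|f_j-\tilde f\|_{L_2}^2\in[0,1].\tag{3.3}$$
If $Y=0$, then $\tilde f\ge\theta_jf_j\ge0$, and therefore, for every $j$,
$$R(\tilde f)\ge R(f_j)-2(1-\theta_j).\tag{3.4}$$

Let $\Gamma$ be a centered Gaussian vector with the covariance of $\zeta(Z)$.

**Lemma 3.1.** *Let $n$ be sufficiently large, $n\le M\le\exp(\log^2n)$ and $\varepsilon=n^{-1/15}$. For $1\le m\le n$, set $U=n^{-1/2}\sum_{i\le m}\zeta(Z_i)$ and $U'=\sqrt{m/n}\,\Gamma$.*

1. *For every $x$, $|\mathbb Eh(x+U)-\mathbb Eh(x+U')|\le\varepsilon$.*
2. *Let $W(x)=\mathbb Eh(x+\sqrt p\,\Gamma)-h_I(x)$, where $p\ge0$ and $I\neq\emptyset$. For every real $s$,*
$$\mathbb P[W(U')>s+\varepsilon]\le\mathbb P[W(U)>s]+n^{-1/4}.$$

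*Proof.* Let $\beta=4\varepsilon^{-1}\log M$ and $h_I^\beta(x)=\beta^{-1}\log\sum_{j\in I}e^{\beta(x_j-b_j)}$. Then $0\le h_I^\beta-h_I\le\varepsilon/4$. The $r$th derivative of $h_I^\beta$ in a direction $z$ equals $\beta^{r-1}$ times the $r$th cumulant of $(z_j)$ under a probability on $I$. For $1\le r\le3$, it is thus bounded in absolute value by $C\beta^{r-1}\|z\|_\infty^r$.

Suppose that the third directional derivatives of a function $\Phi$ are bounded by $K\|z\|_\infty^3$. Replace the summands of $U$ one at a time by independent copies of $n^{-1/2}\Gamma$, and expand to third order. The first two moments agree, $\|\zeta\|_\infty\le2$, and $\mathbb E\|\Gamma\|_\infty^3\le C(\log M)^{3/2}$. Hence
$$|\mathbb E\Phi(U)-\mathbb E\Phi(U')|\le CKn^{-1/2}(\log M)^{3/2}.$$
The first claim follows with $\Phi=h^\beta(x+\cdot)$ and $K=C\beta^2$.

For the second, define $W^\beta$ by smoothing both maxima, so that $|W^\beta-W|\le\varepsilon/4$. Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $s+\varepsilon/4$, equals $1$ above $s+3\varepsilon/4$, and satisfies $|\chi^{(r)}|\le C\varepsilon^{-r}$ for $r\le3$. The function $\Phi=\chi\circ W^\beta$ lies between $\mathbf 1_{\{W>s+\varepsilon\}}$ and $\mathbf 1_{\{W>s\}}$, and one may take $K=C\beta^3$. The error is at most $Cn^{-3/10}\log^9n\le n^{-1/4}$. ∎

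We also use two classical results. Let $\bar\Phi$ denote the standard Gaussian tail function.

**Theorem 3.2** (Cramér; see [15, Chapter 5]). *If $S$ is a sum of $m$ independent uniform signs, then $\mathbb P[S>x\sqrt m]=(1+o(1))\bar\Phi(x)$ as $m\to\infty$, uniformly for $0\le x\le m^{1/7}$.*

**Theorem 3.3** (Spencer [16]; see also [10, Chapter 4]). *For any $v_1,\dots,v_m\in[-1,1]^M$, there is a choice of signs such that $\|\sum_i\pm v_i\|_\infty\le Cm\,d(m,M)$.*

## 4. Proof of Theorem A

We first prove a statement about Gaussian maxima. Let $u_1,\dots,u_N$ belong to the Euclidean unit ball of $\mathbb R^N$, and let $b_1,\dots,b_N\ge0$, with $u_1=0$ and $b_1=0$. Define
$$H(y)=\max_j(\langle y,u_j\rangle-b_j)\ge0,\qquad \delta_j(y)=H(y)-\langle y,u_j\rangle+b_j\ge0 .$$
Let $J(y)$ be the smallest index attaining the maximum, and let $g$ be a standard Gaussian vector. Given $0<p_0\le1/2$, set
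$$\mathcal P=\{4^ip_0:i=0,1,\dots\}\cap(0,1/2],\qquad D(y)=\max_{p\in\mathcal P}\frac{\mathbb EH(y+\sqrt p\,g)-H(y)}p .$$

**Proposition 4.1.** *Fix $0<\alpha\le1/4$ and $K\ge3$, and let $n\ge n_0(\alpha,K)$. Assume that $\max\{n,N\}\le M\le\exp(\log^2n)$ and $n^{-\alpha/4}\le p_0\le2n^{-\alpha/4}$. Put*
$$L=K\sqrt{\log M},\qquad t=\frac{10^4K}{\alpha^2}\cdot\frac{(\log M)^{3/2}\log\log n}{\log^2n},$$
$$G=\{y:\ D(y)\le L,\ \text{and some } i \text{ satisfies } b_i\ge t \text{ and } \delta_i(y)\le p_0\}.$$
*Then $\mathbb P[g\notin G]>n^{-3\alpha/4}$.*

*Proof.* Assume that $\mathbb P[g\notin G]\le n^{-3\alpha/4}$. Set $\sigma=\sqrt{p_0}/2$ and $\tilde H(y)=\mathbb EH(y+\sigma g)$. This function is smooth, convex and $1$-Lipschitz, and $\nabla\tilde H(y)=\mathbb E\,u_{J(y+\sigma g)}$.

*Step 1: the maximizer is stable near a point of $G$.* Fix $y\in G$ and an index $i$ as in the definition of $G$. For any $j$, let $w=\delta_j(y)+Lp_0$, which bounds both $\delta_i(y)$ and $\delta_j(y)$. Keeping only the indices $i$ and $j$ in the maximum gives, for $p\in\mathcal P$,
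$$Lp\ge\mathbb EH(y+\sqrt p\,g)-H(y)\ge-w+\sqrt{p/(2\pi)}\,|u_j-u_i| .$$
If $w/L\le1/2$, choose $p\in\mathcal P$ with $p\le w/L<4p$. Then $|u_j-u_i|\le3\sqrt{2\pi Lw}$, and so
$$|u_j-u_i|^2\le60L(\delta_j(y)+Lp_0).\tag{4.1}$$
If $w/L>1/2$, then (4.1) holds because $|u_j-u_i|\le2$.

For $j=J(y+z)$ we have $\delta_j(y)\le p_0+\langle z,u_j-u_i\rangle$. Hence
$$|u_j-u_i|^2\le60L\langle z,u_j-u_i\rangle+120L^2p_0.\tag{4.2}$$
Solving this quadratic inequality yields
$$|u_{J(y+z)}-u_i|\le60L|z|+11L\sqrt{p_0}\qquad\text{for every }z.\tag{4.3}$$
Next, take $z=\sigma g$ in (4.2) and average. Since $\mathbb E\max_j\langle g,u_j\rangle\le\sqrt{2\log M}\le L$, the mean of the right-hand side is at most $150L^2\sqrt{p_0}$. Therefore
$$|\nabla\tilde H(y)-u_i|\le r_0:=13Lp_0^{1/4}.\tag{4.4}$$

*Step 2: the proximal path usually ends in $G$.* For $a\ge0$, the map $y\mapsto y+a\nabla\tilde H(y)$ is the gradient of a smooth strongly convex function, hence a diffeomorphism. Define $y_a$ by
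$$y_a+a\nabla\tilde H(y_a)=g,\qquad 0\le a\le A:=\frac{\alpha\log n}{32L}.$$
The derivative of $y_a$ in $a$ is $-(\mathrm{Id}+a\nabla^2\tilde H)^{-1}\nabla\tilde H$, evaluated at $y_a$. Thus the path is $1$-Lipschitz.

The density of $y_a$ with respect to the standard Gaussian measure is
$$\det\big(\mathrm{Id}+a\nabla^2\tilde H(y)\big)\exp\Big(-a\langle y,\nabla\tilde H(y)\rangle-\tfrac{a^2}2|\nabla\tilde H(y)|^2\Big).\tag{4.5}$$
By Gaussian integration by parts, convexity and Jensen's inequality,
$$\sigma^2\operatorname{tr}\nabla^2\tilde H(y)=\mathbb E\langle u_{J(y+\sigma g)},\sigma g\rangle\le\mathbb EH(y+2\sigma g)-\mathbb EH(y+\sigma g)\le4\sigma^2D(y).$$
So the determinant in (4.5) is at most $e^{4aD(y)}$. Convexity also gives
$$\langle y,\nabla\tilde H(y)\rangle\ge\tilde H(y)-\tilde H(0)\ge-\sigma L .$$
On the set $\{D\le2L\}$, the density is therefore at most $e^{8AL+A\sigma L}\le2n^{\alpha/4}$. Consequently,
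$$\mathbb P[y_a\notin G,\ D(y_a)\le2L]\le2n^{-\alpha/2},\qquad0\le a\le A.\tag{4.6}$$

The function $D$ is $(2/p_0)$-Lipschitz. If $y_0=g\in G$ and $D(y_A)>2L$, the set of $a\in[0,A]$ with $L<D(y_a)\le2L$ has length at least $Lp_0/2$. By (4.6), its expected length is at most $2An^{-\alpha/2}$. Markov's inequality, the bound $A\le L$, and (4.6) at $a=A$ now give
$$\mathbb P[y_A\notin G]\le n^{-3\alpha/4}+4n^{-\alpha/4}+2n^{-\alpha/2}=o(1).$$
Since $L\ge3\sqrt{\log M}$, a union bound shows that the event
$$\Omega=\{y_A\in G\}\cap\{|\langle g,u_j-u_k\rangle|\le L|u_j-u_k|\text{ for all }j,k\}$$
has probability at least $1/2$.

*Step 3: counting shows that $\Omega$ is unlikely.* Put
$$\Lambda=120AL+2,\qquad r_s=(2\Lambda)^sr_0,\qquad \kappa=\Big\lfloor\frac{\alpha\log n}{64\log\log n}\Big\rfloor .$$
For large $n$ we have $2\Lambda\le\log^2n$, so that $r_\kappa\le n^{\alpha/32}r_0\le16Ln^{-\alpha/32}$.

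Let $\nu_k(r)$ be the number of indices $j$ with $|u_j-u_k|\le r$. For $0\le s<\kappa$, define
$$\varphi_{s,j}(x)=\frac{\mathbf 1\{|u_j-u_{J(x)}|\le\Lambda r_s\}\ \mathbf 1\{\langle x,u_j\rangle\ge t/2\}}{\nu_{J(x)}(\Lambda r_s)} .$$
Then $\sum_j\varphi_{s,j}(x)\le1$ for all $s$ and $x$. By the formula for the density of a shifted Gaussian vector,
$$\mathbb E\sum_{s,j}\varphi_{s,j}(g-Au_j)=\mathbb E\sum_{s,j}\varphi_{s,j}(g)\,e^{-A\langle g,u_j\rangle-A^2|u_j|^2/2}\le\kappa e^{-At/2}.\tag{4.7}$$

We now bound the sum on the left from below on $\Omega$. Write $y=y_A$ and $v=\nabla\tilde H(y)$, and take $i$ as in Step 1. Because $1\le\nu_i(\cdot)\le M$, there is an $s<\kappa$ with
$$\nu_i(r_{s+1})\le M^{1/\kappa}\nu_i(r_s).$$
Let $j$ be any of the $\nu_i(r_s)$ indices with $|u_j-u_i|\le r_s$, and set
$$x=g-Au_j=y+A(v-u_j).$$
By (4.4), $|x-y|\le2Ar_s$. By (4.3), $|u_{J(x)}-u_i|\le(\Lambda-1)r_s$. It follows that
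$$|u_{J(x)}-u_j|\le\Lambda r_s\qquad\text{and}\qquad\nu_{J(x)}(\Lambda r_s)\le\nu_i(r_{s+1}).$$
Moreover, $\langle y,u_i\rangle=H(y)+b_i-\delta_i(y)\ge t-p_0$, and
$$|\langle x,u_j\rangle-\langle y,u_i\rangle|\le|\langle g,u_j-u_i\rangle|+A\big||u_j|^2-\langle v,u_i\rangle\big|\le(L+3A)r_\kappa .$$
Both $p_0$ and $(L+3A)r_\kappa$ decay polynomially in $n$, whereas $t\ge(\log n)^{-1/2}$. Hence $\langle x,u_j\rangle\ge t/2$, and $\varphi_{s,j}(x)\ge1/\nu_i(r_{s+1})$.

Summing over these $j$ shows that $\sum_{s,j}\varphi_{s,j}(g-Au_j)\ge M^{-1/\kappa}$ on $\Omega$. Together with (4.7), this gives
$$At/2\le\log(2\kappa)+(\log M)/\kappa .$$
Let $Q=\log M\,\log\log n/\log n$, so that $Q\ge\log\log n$. The right-hand side is at most $(1+128/\alpha)Q$, while the left-hand side equals $10^4Q/(64\alpha)>156Q/\alpha$. This is a contradiction. ∎

We return to the notation of Section 3. The next lemma controls the smoothness of $h$ by the variance term $V$.

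**Lemma 4.2.** *Let $1\le m<n$, let $\mathcal F$ be generated by $Z_1,\dots,Z_{n-m}$, and let $U=n^{-1/2}\sum_{i\le n-m}\zeta(Z_i)$. With $c_T=8e^{2/T}/T$,*
$$\mathbb E[h(\xi)\mid\mathcal F]-h(U)\le c_T\frac m{\sqrt n}\,\mathbb E[V\mid\mathcal F]+\frac{T\log M}{\sqrt n}.$$

*Proof.* All expectations in this proof are conditional on $\mathcal F$. By (3.1),
$$h(\xi)\le h(U)+\langle\theta,\xi-U\rangle+T(\log M)/\sqrt n .$$
By symmetry among the last $m$ observations, it suffices to show that $\mathbb E\langle\theta,\zeta(Z_n)\rangle\le c_T\mathbb EV$.

Replace $Z_n$ by an independent copy $Z_n'$, and let $\theta'$ be the resulting weights. Put $\omega_j=\ell_j(Z_n')-\ell_j(Z_n)\in[-1,1]$. The terms $\langle\theta,\zeta(Z_n')\rangle$ and $\langle\theta',\zeta(Z_n)\rangle$ have mean zero, so
$$\mathbb E\langle\theta,\zeta(Z_n)\rangle=\tfrac12\mathbb E\langle\theta-\theta',\zeta(Z_n)-\zeta(Z_n')\rangle=\tfrac12\mathbb E\langle\theta-\theta',\omega\rangle .$$
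For $0\le s\le1$, let $\theta^s$ be the probability vector proportional to $(\theta_j'e^{s\omega_j/T})_j$. Then $\theta^0=\theta'$, $\theta^1=\theta$, and
$$\langle\theta-\theta',\omega\rangle=\frac1T\int_0^1\operatorname{Var}_{\theta^s}(\omega)\,ds .$$
We have $\theta_j^s\le e^{2/T}\min\{\theta_j,\theta_j'\}$, and the loss is $2$-Lipschitz in the prediction. Hence
$$\operatorname{Var}_{\theta^s}(\omega)\le8e^{2/T}\big(\operatorname{Var}_{j\sim\theta}f_j(X_n')+\operatorname{Var}_{j\sim\theta'}f_j(X_n)\big).$$
Each of the last two variances has expectation $\mathbb EV$. ∎

*Proof of the first part of Theorem A.* Take $K=4c_T+5$ and $p_0=\lceil n^{1-\alpha/4}\rceil/n$, and let $L$ and $t$ be as in Proposition 4.1. With $\varepsilon=n^{-1/15}$, for large $n$ we have
$$2T(\log M)/\sqrt n\le\varepsilon\le p_0/3 .$$
Write $\Gamma_j=\langle g,u_j\rangle$, where $|u_j|\le1$ and $u_1=0$. Then $H(g)=h(\Gamma)$.

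We claim that $\mathbb P[\mathcal E\le2t/\sqrt n]\ge n^{-1/2-\alpha}$, which is the required bound. Suppose that this is false. By Hoeffding's inequality, the event
$$\Omega_0=\big\{\mathcal E>2t/\sqrt n,\ \max_j\xi_j\le2\sqrt{\log M}\big\}$$
then satisfies $\mathbb P[\Omega_0^c]\le2n^{-1/2-\alpha}$. We shall verify both conditions defining $G$ with high probability.

By (3.2) and (3.3), $V\le3\sqrt{(\log M)/n}$ on $\Omega_0$. Fix $p\in\mathcal P$ and use the notation of Lemma 4.2 with the integer $m=pn$. By Markov's inequality, with probability at least $1-2n^{-\alpha}$ we have $\mathbb P[\Omega_0^c\mid\mathcal F]\le n^{-1/2}$. Since $V\le1$, on that event
$$\mathbb E[V\mid\mathcal F]\le4\sqrt{(\log M)/n}.$$
Let $W_p(x)=\mathbb Eh(x+\sqrt p\,\Gamma)-h(x)$. Lemma 4.2 and the first part of Lemma 3.1 show that, on the same event,
$$W_p(U)\le4c_Tp\sqrt{\log M}+2\varepsilon .$$
By the second part of Lemma 3.1, with probability at least $1-3n^{-\alpha}$,
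$$W_p(\sqrt{1-p}\,\Gamma)\le4c_Tp\sqrt{\log M}+3\varepsilon .$$
The function $W_p$ is $2$-Lipschitz for the supremum norm, so replacing $\sqrt{1-p}\,\Gamma$ by $\Gamma$ changes it by at most $2p\|\Gamma\|_\infty$. Also, $\|\Gamma\|_\infty\le2\sqrt{\log M}$ with probability at least $1-2/n$. When both events occur, $W_p(\Gamma)\le Lp$. There are at most $\log n$ values of $p$, and therefore
$$\mathbb P[D(g)>L]\le3n^{-\alpha}\log n+2/n.\tag{4.8}$$

Next, let $I=\{j:b_j\ge t\}$. On $\Omega_0$, (3.3) gives $\sum_j\theta_jb_j>2t$. As $b_j\le\sqrt n$, the set $I$ is nonempty and some $j\in I$ has
$$\theta_j\ge\frac t{M\sqrt n}\ge M^{-2}.$$
By the form of the weights, $h(\xi)-h_I(\xi)\le2T(\log M)/\sqrt n\le\varepsilon$ on $\Omega_0$. Lemma 3.1, with $m=n$ and $p=0$, yields
$$\mathbb P[h(\Gamma)-h_I(\Gamma)>p_0]\le3n^{-\alpha}.\tag{4.9}$$
For large $n$, (4.8) and (4.9) imply that $\mathbb P[g\notin G]\le n^{-3\alpha/4}$. This contradicts Proposition 4.1. ∎

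*Proof of the second part of Theorem A.* Let $Y=0$, let $X=(\epsilon_1,\dots,\epsilon_n)$ be uniform on $\{-1,1\}^n$, and put $\lambda=\sqrt{(\log n)/n}$. Define nonnegative functions by
$$f_0^2=\frac12,\qquad f_j^2=\frac12+\frac{\lambda-\epsilon_j}4\quad(1\le j\le n).$$
Let $S_j$ be the sum of the $j$th coordinates over the sample. The $S_j$ are independent, and
$$R(f_j)-R(f_0)=\frac\lambda4,\qquad n\big(R_n(f_0)-R_n(f_j)\big)=\frac{S_j-n\lambda}4 .$$
Let $\mathcal A$ be the set of possible vectors $(S_j)$ whose maximum lies in $[n\lambda,2n\lambda]$. By Hoeffding's inequality and Theorem 3.2, it has probability at least $1-2/n$.

Put $w=\lceil4T\log n\rceil$, and modify each vector in $\mathcal A$ by adding $2w$ to its first maximal coordinate. This map is injective, since that coordinate becomes the unique maximum. For every possible value $s\ge0$,
$$\frac{\mathbb P[S_j=s+2]}{\mathbb P[S_j=s]}=\frac{n-s}{n+s+2}\ge1-\frac{2(s+1)}n .$$
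So, for large $n$, the image of $\mathcal A$ has probability at least $(1-2/n)(1-6w\lambda)$.

On this image, some $f_j$ with $j\ge1$ has a value of $nR_n$ smaller than all the others by at least $w/2\geq 2T\log n$. Then $1-\theta_j\le1/n$, and (3.4) gives $\mathcal E\ge\lambda/4-2/n\ge\lambda/5$. ∎

## 5. Proof of Theorem B

Throughout this section $n$ is large, and all estimates are uniform in $1\le k\le n^{1/4}$. Define $x$ by $n\bar\Phi(x)=20$, so that $x=(1+o(1))\sqrt{2\log n}$. Set
$$m=\frac nk,\qquad\lambda=x\sqrt m,\qquad\rho=\frac{\sqrt m}x,\qquad q=\lceil\sqrt{4800\rho}\,\rceil,\qquad\eta=\frac\rho{q^2}.$$
Then $k\lambda/n=1/\rho$, $n^{1/3}\le\rho\le\lambda$ and $1/5000\le\eta\le1/4800$. We take $T_0=1/20000$.

Let $Y=0$ and $X=(I,\epsilon)$, where $I$ is uniform on $\{1,\dots,k\}$ and $\epsilon$ is an independent uniform element of $\{-1,1\}^n$. We call the values of $I$ *blocks*. Consider the product of simplices
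$$\mathcal W=\Big\{w\in[0,1]^{k\times n}:\ \sum_iw_{bi}\le1\text{ for every block }b\Big\}.$$
For $w\in\mathcal W$, define $f_w\ge0$ by
$$f_w(X)^2=\frac12+\frac14\Big(\frac{\pi(w)}n-\sum_iw_{Ii}\epsilon_i\Big),\qquad\pi(w)=\lambda\|w\|_1+\rho|w|^2 .$$
Since $0\le\pi(w)/n\le2/\rho$, these functions take values in $[1/2,1]$. Their risks are $R(f_w)=1/2+\pi(w)/(4n)$.

The dictionary consists of those $f_w$ for which $qw$ has integer entries, at most $100k$ of them nonzero. Its best element is $f_0$, and
$$n^k\le|F|\le(1+knq)^{100k}\le n^{200k}.$$
Let $S_{bi}$ be the sum of the signs $\epsilon_i$ over the observations in block $b$. Then
$$4n\big(R_n(f_w)-\tfrac12\big)=E(w):=\sum_{b,i}\big(\rho w_{bi}^2+(\lambda-S_{bi})w_{bi}\big).$$

**Lemma 5.1.** *With probability at least $1-3e^{-k}$, both of the following hold:*

1. *the set $\mathcal S=\{(b,i):S_{bi}>\lambda-\rho\}$ has at most $100k$ elements;*
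2. *at least $k/2$ blocks $b$ satisfy $\max_iS_{bi}>\lambda+\rho$.*

*Proof.* By Chernoff's bound, every block contains between $m(1-n^{-1/5})$ and $m(1+n^{-1/5})$ observations, except with probability at most $2k\exp(-mn^{-2/5}/3)\le e^{-k}$. Condition on such an allocation of the observations. The $S_{bi}$ are then independent, and Theorem 3.2 gives
$$\mathbb P[S_{bi}>\lambda\pm\rho]=(1+o(1))\,\bar\Phi(x\pm1/x)=(1+o(1))\,\frac{20e^{\mp1}}n .$$
Thus $\mathbb Ee^{|\mathcal S|}\le e^{55(e-1)k}\le e^{95k}$, and the first property fails with probability at most $e^{-5k}$.

A given block has $\max_iS_{bi}\le\lambda+\rho$ with probability at most $e^{-7}$. So the second property fails with probability at most $2^ke^{-7k/2}\le e^{-k}$. ∎

Fix a sample with these two properties, and let $w^*$ minimize $E$ over all of $\mathcal W$. The optimality conditions provide numbers $\mu_b\ge0$ such that
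$$w_{bi}^*=\frac{(S_{bi}-\lambda-\mu_b)_+}{2\rho},\qquad\mu_b\Big(1-\sum_iw^*_{bi}\Big)=0 .$$
Hence $w^*$ is supported in $\mathcal S$. In each block described by the second property, $w^*$ has mass at least $1/2$. Therefore $\|w^*\|_1\ge k/4$.

Expanding the quadratic function $E$ at $w^*$, we find that $\Psi(w):=E(w)-E(w^*)$ satisfies
$$\Psi(w)=\rho|w-w^*|^2+\sum_b\mu_b\Big(1-\sum_iw_{bi}\Big)+\sum_{b,i}(\lambda+\mu_b-S_{bi})_+\,w_{bi}.\tag{5.1}$$
In particular, for $w\in\mathcal W$,
$$\Psi(w)\ge\rho|w-w^*|^2+\rho\sum_{(b,i)\notin\mathcal S}w_{bi}.\tag{5.2}$$
The weights of AEW are proportional to $e^{-\Psi(w)/(4T)}$. We write $\langle\cdot\rangle$ for averages with respect to them.

**Lemma 5.2.** *For such a sample and $T\le T_0$, we have $\langle|w-w^*|^2\rangle\le k/(10\rho)$.*

*Proof.* By (5.2), it suffices to prove $\langle\Psi\rangle\le k/10$. The derivative of $\langle\Psi\rangle$ in $T$ is a nonnegative multiple of a variance. Since $4T_0\le\eta$, we may therefore assume that $4T=\eta$. Jensen's inequality then gives
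$$e^{\langle\Psi\rangle/(2\eta)}\le\frac{\sum_we^{-\Psi(w)/(2\eta)}}{\sum_we^{-\Psi(w)/\eta}},\tag{5.3}$$
where both sums run over the dictionary.

Round each entry of $w^*$ up or down to a multiple of $1/q$, leaving such multiples unchanged. In blocks of mass one, do this so that the mass is preserved, and in the other blocks round down. The resulting point $w^\circ$ indexes an element of the dictionary, and both linear terms in (5.1) vanish at $w^\circ$. Thus $\Psi(w^\circ)\le100k\eta$, and the denominator in (5.3) is at least $e^{-100k}$.

For the numerator, write $w=a/q$. By (5.2),
$$\frac{\Psi(w)}{2\eta}\ge\frac12\sum_{(b,i)\in\mathcal S}(a_{bi}-qw^*_{bi})^2+\frac q2\sum_{(b,i)\notin\mathcal S}a_{bi}.$$
For every real $z$, $\sum_{a\in\mathbb Z}e^{-(a-z)^2/2}\le4$. Summing over all arrays of nonnegative integers, and using $q\ge n^{1/6}$, we bound the numerator by
$$4^{100k}(1-e^{-q/2})^{-kn}\le2\cdot4^{100k}.$$
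It follows that $\langle\Psi\rangle\le480\eta k\le k/10$. ∎

*Proof of Theorem B.* We estimate the two terms in (3.3) on the event of Lemma 5.1. As $w^*$ has at most $100k$ nonzero entries, the Cauchy–Schwarz inequality and Lemma 5.2 give
$$\langle\|w\|_1\rangle\ge\|w^*\|_1-\sqrt{100k}\,\langle|w-w^*|\rangle\ge k\Big(\frac14-\sqrt{\frac{10}\rho}\Big)\ge\frac k8 .$$
Hence
$$\langle R(f_w)-R(f_0)\rangle\ge\frac{\lambda k}{32n}=\frac1{32\rho}.$$
Since $f_w+f_{w^*}\ge1$, we have $|f_w-f_{w^*}|\le|f_w^2-f_{w^*}^2|$. Therefore
$$V\le\big\langle\|f_w-f_{w^*}\|_{L_2}^2\big\rangle\le\frac1{16}\Big(\frac4{\rho^2}+\frac{\langle|w-w^*|^2\rangle}k\Big)\le\frac1{64\rho}.$$
We conclude that
$$\mathcal E\ge\frac1{64\rho}=\frac x{64}\sqrt{\frac kn}\ge\frac1{64}\sqrt{\frac{k\log n}n}.\qquad∎$$

## 6. Proof of Theorem C

For an even integer $2\le K\le2n$, let $X$ take values in $\{1,\dots,K\}$, with
$$\mathbb P[X=i]=\frac1{2n}\quad(i<K),\qquad\mathbb P[X=K]=\frac{2n-K+1}{2n}.$$
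Associate with each sample the vector $v\in\mathbb R^K$ given by
$$v_i=|\{l:X_l=i\}|-n\,\mathbb P[X=i].$$
Every coordinate of $v$ belongs to $\mathbb Z+1/2$. In particular, $|v_i|\ge1/2$.

**Lemma 6.1.** *For $n\ge1$ and $M\ge5$, one can choose $K$, vectors $e_1,\dots,e_N\in\{-1,1\}^K$ with $N\le M-1$, and a number $\tau\in[1/4,n]$ with $\tau\ge cn\,d(n,M)$, such that $\max_j\langle e_j,v\rangle\ge\tau$ for every sample.*

*Proof.* Suppose first that $M\le62n$. Let $K$ be the largest power of two not exceeding $\min\{2n,(M-1)/2\}$. Take the rows of a Hadamard matrix of order $K$, together with their negatives. By orthogonality,
$$\max_j\langle e_j,v\rangle\ge|v|\ge\sqrt K/2,$$
and $\tau=\sqrt K/2$ has the required order.

Now suppose that $M>62n$. Let $K=2n$ and
$$r=\min\Big\{n,\Big\lfloor\frac13\log\frac{M-1}{3n}\Big\rfloor\Big\}\ge1,\qquad\tau=\frac{\sqrt{rn}}4 .$$
Again $\tau$ has the required order. Fix $v$ and let $\epsilon$ be a uniform sign vector. Following the grouping argument of [12], split the coordinates into $r$ groups, each of size at least $n/r$. In each group, the Paley–Zygmund inequality and symmetry show that $\sum_i\epsilon_iv_i$ is at least half its standard deviation with probability at least $3/32>e^{-3}$. That standard deviation is at least $\frac12\sqrt{n/r}$. Hence
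$$\mathbb P[\langle\epsilon,v\rangle\ge\tau]\ge e^{-3r}.$$

Draw $M-1$ independent sign vectors. There are $\binom{3n-1}n\le8^n$ possible vectors $v$. The probability that the conclusion fails for at least one of them is therefore at most
$$8^n\exp\big(-(M-1)e^{-3r}\big)\le8^ne^{-3n}<1.\qquad∎$$

*Proof of the first part of Theorem C.* Let $Y=0$, and regard each $e_j$ as a function of $X$. Define nonnegative functions by $f_0^2=1/2$ and
$$f_j(X)^2=\frac12+\frac18\Big(\frac\tau{2n}+\frac j{8Mn}-e_j(X)+\mathbb Ee_j(X)\Big),\qquad1\le j\le N .$$
They take values in $[0,1]$. For $j\ge1$, we have $R(f_j)-R(f_0)\ge\tau/(16n)$ and
$$8n\big(R_n(f_0)-R_n(f_j)\big)=\langle e_j,v\rangle-\frac\tau2-\frac j{8M}.\tag{6.1}$$
Because $K$ is even, $\langle e_j,v\rangle$ is an integer. So the numbers in (6.1) differ from each other by at least $1/(8M)$. By Lemma 6.1, the largest of them is at least
$$\frac\tau2-\frac{M-1}{8M}\ge\frac1{8M}.$$

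Thus, on every sample, some $f_j$ with $j\ge1$ has a value of $nR_n$ smaller than all the others by at least $1/(64M)$. If $T\le1/(64M\log(256Mn))$, then
$$1-\theta_j\le Me^{-1/(64MT)}\le\frac1{256n}\le\frac\tau{64n}.$$
By (3.4), $\mathcal E\ge\tau/(32n)\ge c\,d(n,M)$. ∎

*Proof of the second part of Theorem C.* Since $\mathcal E\le1$, we may assume that $d(n,M)<1$. The definition of $d$ then gives $d(2^in,M)\le2^{-i/2}d(n,M)$ for every $i\ge0$.

Use the notation of Section 3. By the law of large numbers, there is an $r$ such that, with positive probability, the average of $2^rn$ independent copies of $\zeta(Z)$ has supremum norm at most $d(n,M)$.

Given $2m$ of these vectors, arrange them in pairs and apply Theorem 3.3 to the $m$ differences, divided by $4$. Keep one vector from each pair, as indicated by the signs. This changes the average by at most $C\,d(m,M)$ in the supremum norm. After $r$ such halvings, we are left with $n$ vectors whose average has norm at most
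$$d(n,M)+C\sum_{i\ge0}d(2^in,M)\le C'd(n,M).$$

There are finitely many sets of $n$ indices, so some fixed set has this property with positive probability. The observations it indexes have the law of $(Z_1,\dots,Z_n)$. Therefore
$$\mathbb P\big[\|\xi\|_\infty/\sqrt n\le C'd(n,M)\big]>0,$$
and the claim follows from (3.2) and (3.3). ∎
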